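# Negligible Unfairness Can Nearly Double Revenue: Limits of Soft Fairness Constraints in Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

ProportionNet, due to Kuo et al., learns auctions under a penalty for treating similar users differently, and its generalization bound certifies that expected unfairness is small. We ask how much revenue it costs to strengthen this guarantee to exact fairness for strategyproof auctions with independent bidders. We construct an auction whose expected unfairness is exponentially small in the number of users and whose revenue is almost twice that of every exactly fair, strategyproof auction. The example has unit-demand bidders, values correlated across users, and a small uniform fairness distance. Conversely, for additive or unit-demand bidders and any fairness distances, a strategyproof auction that is rarely unfair can be made exactly fair. It keeps 4/9 of its revenue, up to an additive error that vanishes with the probability of unfairness. The worst-case factor therefore lies between 2 and 9/4. It is exactly 2 when every violation can be traced to a rare pair of bids.

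## 1 Introduction

Auctions decide which people see advertisements for jobs, housing and credit. A platform that runs them wants high revenue and truthful bidding, and it may also be obliged to treat similar users alike. Few optimal multi-item auctions are known in closed form, so Dütting et al. [9] proposed learning them with neural networks.

Kuo et al. [13] brought fairness into this approach. Their network, ProportionNet, adds an unfairness penalty to the training loss, and their Theorem 1 bounds expected unfairness by its sample average plus a generalization error. The fairness requirement itself, however, applies to every bid profile.

One might expect this difference to be minor, since the seller could cancel the sale on the rare unfair profiles. But a bidder whose sale is cancelled may gain by misreporting. Incentive constraints tie rare profiles to common ones, so **fairness on profiles that no sample will contain can limit revenue everywhere else.** We measure this effect. To isolate it, we assume that the learned auction is exactly strategyproof.

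**Our contributions.** Bidders are independent throughout, and values lie in $[0,1]$.

- For every $\eta>0$, we give a strategyproof auction for $m$ users with expected unfairness $e^{-\Omega(m)}$ that earns at least $2-\eta$ times the optimal fair revenue (Theorem 2). The bidders are unit-demand, with values correlated across users. Their number is very large but depends only on $\eta$. All users are at the same distance $\Theta(1/m)$.
- We show that no example can exceed $9/4$. A strategyproof auction for $n$ bidders that is unfair with probability $\varepsilon$ can be made exactly fair, keeping $4/9$ of its revenue minus $2mn^{3/2}\sqrt\varepsilon$ (Theorem 1). This holds for additive and unit-demand bidders and for all categories and distances.
- If violations are witnessed by rare pairs of bids, the fraction improves to $1/2$. Our example has this property, so $1/2$ is optimal.

## 2 Background

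### 2.1 Auction Model

There are $n$ bidders and $m$ items, also called users. Bidder $i$ draws $v_i\in[0,1]^m$ from a prior $V_i$, independently of the other bidders. An allocation is a nonnegative matrix $z$ with column sums at most 1. For **unit-demand** bidders the row sums are also at most 1, and for **additive** bidders they are unrestricted. Utility is $v_i\cdot z_i-p_i$ in both cases.

An **auction** $(g,p)$ is a Borel map from bids to an allocation and nonnegative payments, under which truthful utility is always nonnegative. Its total payment is therefore at most $m$. It is **strategyproof** if truthful bidding is optimal whatever the other bids are. We write $\mathrm{rev}(g,p)$ for its expected revenue.

### 2.2 Fairness

The bidders are partitioned into categories $C$, each with a distance $d^C$ on users. The quantity that ProportionNet penalizes and certifies is

$$\mathrm{unf}(z)=\sum_{j,j'}\sum_{C}\Big(\sum_{i\in C}(z_{ij}-z_{ij'})_+-d^C(j,j')\Big)_+ .$$

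An allocation is **fair** if $\mathrm{unf}(z)=0$. This is the subset form of the total variation fairness of Chawla, Ilvento and Jagadeesan [6]. Kuo et al. also state a version using $\ell_1$ distance, which we cover in Section 4.4. An auction is fair if all its allocations are. Let $\mathrm{OPT}$ be the supremum of the revenue of fair, strategyproof auctions.

An auction is **$\varepsilon$-rarely unfair** if its allocation is unfair with probability at most $\varepsilon$. Its unfairness is **$\varepsilon$-witnessed by pairs** if some pairs of bids $(v_i,v_{i'})$ can be marked *exceptional* so that:

- every unfair profile contains an exceptional pair;
- a random profile contains one with probability at most $\varepsilon$.

### 2.3 From Approximate to Exact Guarantees

Approximately truthful auctions can be made exactly *Bayesian* truthful at small cost [3, 8], but those transformations do not give dominant strategies. Yao [15] showed that the two notions can differ in revenue. Contention resolution converts constraints that hold in expectation into exact ones, and Chawla et al. [5] develop it for item pricings.

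GemNet [14] is closest to our question. It learns menus that occasionally over-allocate and then adjusts prices to restore feasibility. We know of no worst-case revenue guarantee for that adjustment. Theoretical work on fair advertising [4, 6, 7] designs fair mechanisms directly and does not consider rare violations.

### 2.4 Our Work

Our repair draws on random halving [10] and on resampling bids from the prior [12]. It adds an admission test under which the remaining conflicts have bounded total weight.

Our example uses geometrically spaced value scales, following Briest et al. [1] and Hart and Nisan [11]. Its analysis adds up chosen incentive constraints, as in [2, 15]. The new ingredient is a gadget in which these constraints pass through exponentially rare profiles.

## 3 Methodology

### 3.1 Repair Procedure

Let $(g,p)$ be strategyproof, and let $B$ be its set of unfair profiles. Fix a threshold $\tau>0$.

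> **Algorithm 1: Repair**
>
> 1. Restrict each bidder's menu to allocations that would be fair if she alone were served. Call the resulting choices $(\hat g,\hat p)$. Appendix A gives the details.
> 2. Given bids $v$, let $A$ contain each bidder independently with probability $1/2$. Let $w$ agree with $v$ on $A$, with fresh samples from the priors elsewhere.
> 3. Admit bidder $i$ if $\beta_i:=\Pr[w\in B\mid i\notin A]\le\tau$.
> 4. Put $\gamma=(9/8+n^2\tau/2)^{-1}$. An admitted bidder receives $\gamma\,\mathbb E[\mathbf 1_{i\in A}\,\hat g_i(w)]$ and pays $\gamma\,\mathbb E[\mathbf 1_{i\in A}\,\hat p_i(w)]$. The others receive and pay nothing.

The procedure uses exact expectations, and we make no claim about its running time.

### 3.2 Revenue Bound

**Theorem 1.** *Consider independent additive or unit-demand bidders, with any categories and distances. Let $(g,p)$ be strategyproof and let $0<\varepsilon\le1$.*

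*(a) If $(g,p)$ is $\varepsilon$-rarely unfair, then $\mathrm{OPT}\ge\frac49\mathrm{rev}(g,p)-2mn^{3/2}\sqrt\varepsilon$.*

*(b) If its unfairness is $\varepsilon$-witnessed by pairs, then $\mathrm{OPT}\ge\frac12(\mathrm{rev}(g,p)-m\varepsilon)$.*

*(c) If distinct users are always at distance at least $d_0>0$, and $\mathbb E\,\mathrm{unf}(g(v))\le U$, then $\mathrm{OPT}\ge\frac49\mathrm{rev}(g,p)-3mn(U/d_0)^{1/3}$.*

The quantity $U$ in part (c) is the one bounded by Kuo et al.

## 4 Lower Bound

**Theorem 2.** *For every $\eta\in(0,1)$ there are $n$, $c>0$ and $r\ge1$ such that the following holds for all sufficiently large $m$. There are $n$ independent unit-demand bidders with finitely supported priors, forming one category with a uniform distance $d=\Theta(1/m)$, for which:*

*(a) some strategyproof auction has revenue at least $r$ and expected unfairness at most $e^{-cm}$, and its unfairness is $e^{-cm}$-witnessed by pairs;*

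*(b) $\mathrm{OPT}\le r/(2-\eta)$.*

Part (b) holds even if fairness and strategyproofness are required only on the support of the prior.

In the example, each type pays only for the advantage of her option over those of lower types. To create this advantage, the seller gives lower types some users that higher types do not want, and fairness limits the supply of those users. On typical profiles the bidders can be given disjoint sets of them. On rare profiles two bidders need the same users, which halves what a fair seller can offer.

### 4.1 The Gadget

Fix an integer $H\ge8$ and put $s=H^6$. A *labeling* $Y$ assigns an element of $\mathbb Z_s$ to each edge of the complete graph on the vertex set $\mathbb Z_s$.

- A *star* consists of a center $t$ and labels for all edges at $t$.
- A *costar* consists of a center $t$ and labels for all edges not at $t$.
- A star and a costar are *compatible* if they agree on every edge that both label.
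- Two stars *clash* if they have the same center or give the same label to the edge joining their centers.

A uniform star clashes with any fixed star with probability at most $2/s$.

The gadget consists of *cells*, each containing $s$ users indexed by $\mathbb Z_s$. There is a *shared cell* for each costar $\kappa$, and a *check cell* $(\sigma,t)$ for each star $\sigma$ and vertex $t$. Let $k$ be the number of users in the gadget. For a map $\omega$ from costars to $\mathbb Z_s$, define

$$\chi_{\sigma,t}(\omega)=\sum_{\kappa\text{ centered at }t,\text{ compatible with }\sigma}\omega(\kappa).$$

A *pattern* writes a symbol from $\mathbb Z_s$ in some of the cells. In each of those cells it contains every user except the one indexed by the symbol. It contains no other users. We use three kinds of pattern, all of which write $\omega$ in the shared cells.

- The **narrow** pattern $(\sigma,\omega)$ writes $\chi_{\sigma,t}(\omega)$ in cell $(\sigma,t)$ for every $t$.
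- The **wide** pattern $(Y,\omega)$ is the union of the narrow patterns $(\sigma,\omega)$ over the $s$ stars $\sigma$ of $Y$.
- The **spoiled** pattern $(t,\Delta,\omega)$, where $\Delta\in\mathbb Z_s$, writes $\chi_{\sigma,t'}(\omega)+\Delta\mathbf 1_{t'=t}$ in every check cell $(\sigma,t')$.

A *random* pattern of a given kind has independent uniform parameters.

### 4.2 Valuation Distributions

Set

$$K=Hk,\qquad n=H^{K+3},\qquad R=\Big\lfloor\frac{m}{(H+1)nk}\Big\rfloor,\qquad d=\frac1{kR}.$$

For each *stage* $\ell=1,\dots,K$, partition the bidders into groups of size $H^{\ell+3}$. Each group has its own *block* of users, made of $R$ copies of the gadget. There are at most $n$ blocks. The remaining users are *fillers*, and there are at least $HnkR=Hn/d$ of them.

Each type is a scale times the indicator of a set of users. For each $\ell$, a bidder is:

- *narrow of stage $\ell$* with probability $H^{-\ell}$, and then her scale is $H^\ell$;
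- *wide of stage $\ell$* with probability $H^{-\ell-2}$, and then her scale is $H^{\ell+1}$.

With the remaining probability all her values are zero.

A type of stage $\ell$ values all fillers. She values a random spoiled pattern in every copy of her blocks of stages $1,\dots,\ell-1$. In every copy of her stage-$\ell$ block she values a random narrow or wide pattern, according to her kind. All these patterns are independent. At the end we divide values and prices by $H^{K+1}$.

### 4.3 The Almost Fair Auction

A type of stage $\ell$ *claims* one star in each copy of her stage-$\ell$ block. For a narrow pattern this is $\sigma$. For a wide pattern it is the star of $Y$ centered at $\omega(\kappa_0)$, where $\kappa_0$ is a fixed costar. In both cases the claim is a uniform star.

A bidder's *rivals* at stage $\ell$ are the other members of her stage-$\ell$ group who bid a type of stage $\ell$. The stage is *open* for her if she has fewer than $H^4$ rivals there. Put $\delta=(1-2/H)/k$. Her menu contains the following options.

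**The free option** spreads probability $1-\delta$ evenly over the fillers.

**Stage-$\ell$ options** cost $\delta H^\ell$ and are offered when stage $\ell$ is open. To form one, choose a narrow pattern $(\sigma,\omega)$ in each copy of the block. Call a copy *jammed* if its $\sigma$ clashes with a rival's claim. Each choice with at most $R/H$ jammed copies gives an option:

- In each unjammed copy, consider every vertex $t$ that is not the center of a rival's claim.
- For each such $t$, take the check cell $(\sigma,t)$ and the shared cells appearing in $\chi_{\sigma,t}$.
- Allocate probability $d$ to each user of the pattern in those cells.
- Spread the rest of the unit probability evenly over the fillers. This is possible because $kRd=1$.

A type's *intended* option is the one built from her own claims and maps $\omega$, if it is offered, and otherwise the free option. Each bidder receives a favorite option, with ties broken toward the intended one.

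A bidder's menu depends only on the other bids, so the auction is strategyproof. Each option gives each user probability at most $d$, so the allocation is always feasible once $nd\le1$.

### 4.4 Consequences for Learning

Kuo et al.'s bound is consistent with Theorem 2, but it cannot be strengthened to say that the learned revenue is nearly attainable by a fair, strategyproof auction. On $e^{cm/2}$ sampled profiles, our auction shows zero regret and zero unfairness with probability at least $1-e^{-cm/2}$.

Moderate penalties do not remove the problem. If all fairness multipliers are at most $e^{cm/2}$, our auction's penalty in the population loss tends to zero, while its revenue advantage stays bounded away from zero. For large $m$ it therefore has lower loss than every fair, strategyproof auction. This is a statement about the loss, and we do not claim that training finds this auction.

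Both theorems extend to the $\ell_1$ definition $\sum_{i\in C}|z_{ij}-z_{ij'}|\le d^C(j,j')$. The proof of Theorem 1 is unchanged. For Theorem 2, replace the uniform distance by $(1+1/H)d$ for pairs that include a filler and $2d$ for all other pairs. Appendix B covers both versions.

## 5 Ethical Impact

An audit that finds no unfair outcomes does not show that a platform could meet an exact requirement at similar revenue. For independent bidders and strategyproof auctions, Theorem 1 limits how large that cost can be. Whether extremely rare violations should be tolerated is a policy question that these results do not settle. Our example is a worst case and says little about typical advertising markets.

## 6 Conclusions & Future Technical Work

In the worst case, negligible unfairness multiplies revenue by a factor between 2 and 9/4. We have closed this gap only for violations witnessed by pairs. The additional $9/8$ in our repair comes from conflicts among three or four bidders, and we do not know whether such conflicts can be turned into revenue. We also leave open the best factor for additive bidders, for values independent across users, and for a constant distance $d$.

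## Appendix

### A. Revenue Bound for the Repair (Theorem 1)

Let $\mathcal P$ be the set of feasible, fair allocations. It is compact and convex, and it is closed under replacing rows by zero. Let $\mathcal P_i$ be the set of rows that bidder $i$ can receive in $\mathcal P$ when all other rows are zero.

#### Step 1. Restricting the menus

Fix $v_{-i}$, and let $u(x)$ be the truthful utility of type $x$. Then $u$ is continuous, $u\ge0$ and $u(0)=0$. Price each row $a$ at

$$\pi(a)=\max_{x\in[0,1]^m}\big(x\cdot a-u(x)\big).$$

We have $\pi\ge0$, $\pi(0)=0$ and $x\cdot a-\pi(a)\le u(x)$. Strategyproofness gives $\pi(g_i(v))=p_i(v)$, so $g_i(v)$ is a favorite row of $v_i$ at these prices.

Let $\hat g_i(v)$ be a favorite row in $\mathcal P_i$, chosen to be $g_i(v)$ whenever $g_i(v)\in\mathcal P_i$. Let $\hat p_i(v)$ be its price. A Borel choice exists by the measurable maximum theorem, since $\pi$ is continuous in $a$ and Borel in $v_{-i}$.

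Under this rule, truthful bidding is dominant and gives nonnegative utility, and $0\le\hat p_i\le m$. The rule agrees with $(g,p)$ outside $B$. On $B$ its rows may be jointly infeasible.

#### Step 2. Incentives and fairness

The number $\beta_i$ does not depend on $v_i$. An admitted bidder faces a scaled mixture of the truthful rules from Step 1, with weights that do not depend on her bid. Hence Algorithm 1 is strategyproof and gives nonnegative utility.

Fix any bids $v$. Let $S$ be the admitted set and assume $q=|S|\ge1$, since otherwise nothing is allocated. Let $Z$ be $\hat g(w)$ with the rows outside $A\cap S$ set to zero. The algorithm allocates $\gamma\,\mathbb EZ$.

If $A\cap S$ is empty, then $Z=0$. If $w\notin B$, then $Z\in\mathcal P$. In all cases $Z\in q\mathcal P$, because each row alone lies in $\mathcal P$. Thus $Z\in\Lambda\mathcal P$, where

$$\Lambda=\mathbf 1[A\cap S\ne\emptyset]+(q-1)\,\mathbf 1[w\in B].$$

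The admission test gives

$$\Pr[w\in B]\le\Pr[S\subseteq A]+\sum_{i\in S}\Pr[i\notin A,\ w\in B]\le2^{-q}+\frac{q\tau}2 .$$

Since $(q-2)2^{-q}\le1/8$ for every integer $q\ge1$,

$$\mathbb E\Lambda\le1+(q-2)2^{-q}+\frac{n^2\tau}2\le\frac1\gamma .$$

By convexity, $\gamma\,\mathbb EZ\in\mathcal P$.

#### Step 3. Revenue

Now draw $v$ from the prior. Given $A$, the profile $w$ also has the prior distribution. Therefore $\mathbb E\beta_i\le\varepsilon$, and bidder $i$ is refused with probability at most $\varepsilon/\tau$. Also $\mathbb E\sum_i\hat p_i\ge\mathrm{rev}(g,p)-m\varepsilon$. The repaired revenue is thus at least

$$\frac\gamma2\Big(\mathrm{rev}(g,p)-m\varepsilon-\frac{nm\varepsilon}\tau\Big).$$

We have $\frac49-\frac{n^2\tau}5\le\frac\gamma2\le\frac49$ and $\mathrm{rev}(g,p)\le m$. Taking $\tau=\sqrt{\varepsilon/n}$ proves (a).

#### Step 4. Parts (b) and (c)

For (b), halve $(\hat g,\hat p)$ and exclude bidder $i$ whenever a pair not containing her is exceptional. This is strategyproof. If some pair is exceptional, at most two bidders remain, and their halved rows together lie in $\mathcal P$. Otherwise the outcome is half the original fair outcome. This proves (b).

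For (c), we may assume $0<U\le d_0$. Larger $U$ is trivial, and $U=0$ follows by taking a limit. Divide all allocations and payments by $1+\alpha$, where $\alpha=n(U/d_0)^{1/3}$. This loses at most $\alpha m$ in revenue and makes every allocation with $\mathrm{unf}\le\alpha d_0$ fair. By Markov's inequality, part (a) applies with $\varepsilon=(U/d_0)^{2/3}/n$. The total error is at most $(4/9+2)mn(U/d_0)^{1/3}$. ∎

### B. Analysis of the Example (Theorem 2)

We work before the final division by $H^{K+1}$. As $m$ grows, $H$, $k$, $K$ and $n$ stay fixed, and $R=\Theta(m)$.

#### Step 1. Exceptional pairs are rare

Mark an ordered pair $(v_i,v_{i'})$ exceptional if $v_i$ is outside the support. Also mark it if, for some $\ell$, one of the following holds in more than $R/H^5$ copies of $i$'s stage-$\ell$ block.

1. The pattern of $i$ is spoiled with $\Delta=0$.
2. Bidder $i'$ is a stage-$\ell$ rival of $i$, and the pattern of $i$ is spoiled with $\Delta\ne0$ and $t$ equal to the center of the rival's claim.
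3. Bidder $i'$ is a stage-$\ell$ rival of $i$, bidder $i$ has stage $\ell$, and their claims clash.

Condition on $v_{i'}$ and on the stage and kind of $i$. Each event then occurs independently across copies, with probability at most $2/s\le1/(2H^5)$. By Hoeffding's inequality, some pair is exceptional with probability at most

$$\varepsilon=3n^2K\exp\big(-R/(2H^{10})\big).$$

#### Step 2. Typical profiles are fair

Suppose no pair is exceptional. Consider a bidder and a stage $\ell$ that is open for her but is not her own. We claim that every stage-$\ell$ option puts probability at least $\delta$ on users she does not value.

If she values nothing in that block, each unjammed copy contributes at least $d$, and the claim follows.

Otherwise her patterns there are spoiled. She has fewer than $H^4$ rivals, so events 1 and 2 affect at most $R/H$ copies in total. At least $(1-2/H)R$ copies are therefore both unaffected and unjammed. In such a copy, with her spoiled vertex $t$, the option uses the check cell $(\sigma,t)$ and all the shared cells in $\chi_{\sigma,t}$. The option's symbols satisfy this checksum and hers do not, so they differ in one of these cells. There the option gives probability $d$ to the user she omits. Since $(1-2/H)Rd=\delta$, the claim follows.

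Options from other stages are thus no better than the free option. If her own stage is open, event 3 affects at most $R/H$ copies, so her own option is offered. It puts all its probability on users she values, and her scale is at least $H^\ell$ when her stage is $\ell$. It is therefore a favorite. Hence every bidder takes her intended option.

Next, suppose two bidders receive users in the same copy. Their claims do not clash, so they use different check cells. If both used a shared cell $\kappa$, its center would differ from both of theirs, because each avoids the other's center. Then $\kappa$ would label the edge between their centers. Compatibility with both claims would force a clash, which is a contradiction.

Each gadget user therefore has total probability at most $d$, and each filler has at most $d/H$. This is fair under both versions of the definition.

#### Step 3. Revenue of the almost fair auction

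The expected number of rivals at a stage is at most $2H^3$. So the stage is open with probability at least $1-2/H$, independently of the bidder's own type. Counting only narrow types, the revenue is at least

$$nK\delta(1-2/H)-n\delta H^K\varepsilon=nH(1-2/H)^2-o(1).$$

For large $m$ this is at least $n(H-4)$. Expected unfairness is at most $2m^2\varepsilon$, which is at most $e^{-cm}$ for a suitable $c>0$ and large $m$.

#### Step 4. Coupling the patterns

Now fix any auction that is fair and strategyproof on the support. Total allocated probability is at most $n$, so some filler receives at most $d/H$. Comparing with that filler shows that, under either definition, every user receives total probability at most $(1+2/H)d$. Put

$$D=(1+2/H)dR,\qquad\text{so that}\qquad KD=H+2.$$

Given a *reference labeling* $Y^\circ$, draw $t,\Delta,\omega$ uniformly. Obtain $Y$ from $Y^\circ$ by redrawing the labels of the edges at $t$. Let $\sigma$ and $\kappa$ be the star and costar of $Y$ centered at $t$, and put $\omega'=\omega-\Delta\mathbf 1_\kappa$. Then:

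- For every $Y^\circ$, each of $(\sigma,\omega)$ and $(t,\Delta,\omega')$ is distributed as a random pattern of its kind.
- The wide pattern $(Y,\omega)$ contains the narrow pattern $(\sigma,\omega)$.
- The spoiled pattern $(t,\Delta,\omega')$ contains the wide pattern, except possibly for user $\omega(\kappa)-\Delta$ of cell $\kappa$.

For the last statement, note that $\kappa$ is compatible with every star $\sigma'$ of $Y$. Hence $\chi_{\sigma',t}(\omega')+\Delta=\chi_{\sigma',t}(\omega)$, and the checksums at other vertices are unchanged. Given $(Y,\omega,t)$, the possibly missing user is uniform in its cell.

Fix a bidder and a stage $\ell<K$. Apply this coupling independently in each copy of her stage-$\ell$ block. Use common random spoiled patterns in her earlier blocks, and fresh narrow patterns in block $\ell+1$. We obtain a narrow type $x$ and a wide type $w$ of stage $\ell$, and a narrow type $y$ of stage $\ell+1$.

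Each of $x$ and $y$ has its prior distribution given its stage and kind. As sets of users, $x\subseteq w$ and $|w\setminus y|\le R$.

#### Step 5. Adding incentive constraints

Fix $i$ and $v_{-i}$. Write $a_x(T)$ for the probability that report $x$ places on the set of users $T$, and $p_x$ for its payment. Let $h_\ell$ and $P_\ell$ be the means of $a_x(x)$ and $p_x/H^\ell$ over narrow types of stage $\ell$. Define $h'_\ell$ and $P'_\ell$ in the same way for wide types, dividing payments by $H^{\ell+1}$. All four lie in $[0,1]$.

Type $y$ does not gain by reporting $w$, and $w$ does not gain by reporting $x$. So

$$a_y(y)-\frac{p_y}{H^{\ell+1}}\ \ge\ a_w(w)-\frac{p_w}{H^{\ell+1}}-a_w(w\setminus y)\ \ge\ a_x(x)-\frac{p_x}{H^{\ell+1}}-a_w(w\setminus y).$$

Put $A_{i,\ell}=\mathbb E\,a_w(w\setminus y)$, which is at most $D$. For any choice of reference labelings,

$$P_{\ell+1}\le h_{\ell+1}-h_\ell+A_{i,\ell}+P_\ell/H .$$

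Summing these inequalities with $P_1\le h_1$ gives

$$(1-1/H)\sum_{\ell\le K}P_\ell\le1+\sum_{\ell<K}A_{i,\ell}.\tag{1}$$

To bound the payments of wide types, take independent uniform reference labelings, so that $w$ also has its prior distribution. For $\ell\le K-2$, make $y$ a narrow type of stage $\ell+2$ by using fresh patterns in blocks $\ell+1$ and $\ell+2$. The same two deviations give

$$h_{\ell+2}-P_{\ell+2}\ge h'_\ell-D-P'_\ell/H,\qquad h'_\ell-P'_\ell\ge h_\ell-P_\ell/H .$$

Adding these and summing over $\ell$ yields

$$(1-1/H)\sum_{\ell\le K-2}P'_\ell\le2+KD+(P_1+P_2)/H\le H+5.$$

Therefore

$$\sum_{\ell\le K}P'_\ell\le2H+12.\tag{2}$$

#### Step 6. Two bidders need the same cells

Fix $\ell<K$. We now choose the reference labelings in (1). Let $W_i$ be the set of wide rivals of $i$ at stage $\ell$. If it is nonempty, pick a uniform *partner* from it and use the partner's labelings. Otherwise use any labelings. We have

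$$\Pr[W_i=\emptyset]=(1-H^{-\ell-2})^{H^{\ell+3}-1}\le e^{1-H}\le1/H .$$

For two members $i,i'$ of a group, consider the following experiment.

- Draw all other bids from their priors. Let $N$ count the wide stage-$\ell$ types among the other members of the group.
- In each copy, draw a uniform costar. Extend it in two independent uniform ways to labelings for $i$ and $i'$.
- Complete these to wide types of stage $\ell$, drawing all remaining parameters independently.

Let $L_i$ be $1/s$ times the probability that $i$ receives in the $R$ shared cells of these costars, and define $L_{i'}$ likewise. The profile lies in the support, so Step 4 gives $L_i+L_{i'}\le D$.

This experiment is exactly the coupling for $i$ with partner $i'$. By symmetry, it is also the coupling for $i'$ with partner $i$. Bidder $i'$ is wide of stage $\ell$ with probability $H^{-\ell-2}$, and she is then chosen with probability $1/(1+N)$. Because the missing users are uniform in their cells, this choice contributes at most

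$$H^{-\ell-2}\,\mathbb E\Big[\frac{L_i}{1+N}\Big]$$

to $\mathbb EA_{i,\ell}$. The weights $H^{-\ell-2}\,\mathbb E[1/(1+N)]$ sum over $i'$ to $\Pr[W_i\ne\emptyset]$. Adding the contributions of $(i,i')$ and $(i',i)$ therefore gives

$$\sum_i\mathbb EA_{i,\ell}\le D\sum_i\Big(\Pr[W_i=\emptyset]+\tfrac12\Pr[W_i\ne\emptyset]\Big)\le\frac{nD}2\Big(1+\frac1H\Big).\tag{3}$$

#### Step 7. Combining the bounds

Given the other bids, a bidder's expected payment is $\sum_\ell P_\ell+\frac1H\sum_\ell P'_\ell$. By (1), (2) and (3), and since $H\ge8$, the revenue is at most

$$n\Big[\frac H{H-1}\Big(1+\frac{(H+2)(H+1)}{2H}\Big)+2+\frac{12}H\Big]=n\Big[\frac H2+5+\frac4{H-1}+\frac{12}H\Big]\le n\Big(\frac H2+8\Big).$$

After division by $H^{K+1}$, the almost fair auction earns at least $r=H^2(H-4)$, while $\mathrm{OPT}\le H^2(H/2+8)$. Choosing $H$ large enough that $(H-4)/(H/2+8)\ge2-\eta$ completes the proof. ∎
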